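# Tightness of Wasserstein Bounds for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for domain adaptation (DA) control the target error by the source error, a joint error and a divergence between the two domains. Redko, Habrard and Sebban used as this divergence the Wasserstein distance $W_1$ with a kernel-induced cost. In this paper, we determine up to logarithmic factors how much smaller any other divergence can be on finite samples. We prove that for two distributions supported on $n$ points in total, $W_1$ is at most $Cn(\log n)^{11/4}$ times the discrepancy distance for the absolute loss. The constant does not depend on the kernel, the dimension, the weights or the distances between the points. An example with ratio $n-1$ shows that the exponent is optimal, including for the Gaussian kernel. By duality, every 1-Lipschitz labeling of $n$ points of a Hilbert space is interpolated by a two-layer ReLU network of nearly linear total weight. Finally, we show that when all Lipschitz losses are allowed, the ratio can still exceed $\sqrt n$ by a polynomial factor.

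## 1 Introduction

In domain adaptation, a predictor is trained under a source distribution $\mu_S$ and evaluated under a different target distribution $\mu_T$. Most guarantees for this problem have the form
$$\epsilon_T(h)\le \epsilon_S(h)+\Delta(\mu_S,\mu_T)+\lambda, \tag{1}$$
where $\lambda$ is the best joint error in the hypothesis class and $\Delta$ is a divergence. The classical choices are the H-divergence [2] and the discrepancy distance [3]. Motivated by algorithms based on optimal transport [4], Redko, Habrard and Sebban [1] took for $\Delta$ the Wasserstein distance whose cost is the distance in a Reproducing Kernel Hilbert Space (RKHS).

The Wasserstein distance tests the two domains against all Lipschitz functions, whereas (1) only involves losses of hypotheses. Something may therefore be lost by using it. The authors of [1] raise this question in their Section 5. Their comparison with the discrepancy involves the smallest distance between two points, and they conclude that it does not allow the two divergences to be compared directly. Known converse inequalities for related distances either deteriorate with the dimension or lose a high power of the number of points. The first defect is serious for kernel methods, since $n$ points typically span $n$ dimensions of the RKHS.

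This paper gives a direct comparison. (i) On every pair of distributions with $n$ atoms in total, every symmetric divergence that is valid in (1) is at least $W_1/(Cn\log^{11/4}n)$. (ii) On some pairs, a valid divergence equals $W_1/(n-1)$. (iii) If the loss may be any Lipschitz function, which turns the discrepancy into the max-sliced Wasserstein distance, the ratio can still be $n^{17/32-o(1)}$. The main new tool, Lemma 1, replaces a Gaussian direction by a much shorter one. Its squared length depends on the number of points near a hyperplane and not on the dimension.

Section 2 fixes the setting. Section 3 proves (i) and (ii), and Section 4 proves (iii). Section 5 discusses earlier work, and Section 6 concludes.

## 2 Definitions and notations

In this section, we write both divergences as norms of a signed measure.

### 2.1 Optimal transport in the feature space

Let $\phi:\Omega\to\mathcal H$ be the feature map of a kernel $k$, and let $W_1$ be the Wasserstein distance for the cost $c(x,y)=\|\phi(x)-\phi(y)\|_{\mathcal H}$. If $\mu_S$ and $\mu_T$ are finitely supported, then $\sigma=\phi_\#(\mu_T-\mu_S)$ is a signed measure of mass zero on a finite set $X$. We identify the span of $X$ with $\mathbb R^d$. By Kantorovich–Rubinstein duality, $W_1(\mu_S,\mu_T)$ equals
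$$W(\sigma)=\max\Big\{\int f\,d\sigma:\ f:X\to\mathbb R\text{ is 1-Lipschitz}\Big\}.$$

We write $|\cdot|$ for the Euclidean norm, $\|\sigma\|=\sum_x|\sigma_x|$ for the total variation, and $\gamma_r$ for the density of $\mathcal N(0,r^2I_d)$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.2 Domain adaptation and discrepancy

We use the hypothesis class $H=\{\langle w,\phi(\cdot)\rangle+b:\ \|w\|_{\mathcal H}\le\frac12,\ b\in\mathbb R\}$ and the error $\epsilon_S(h,h')=\mathbb E_{\mu_S}|h-h'|$. For a labeling function $f_S$ we put $\epsilon_S(h)=\epsilon_S(h,f_S)$, and likewise for the target. The joint error is $\lambda=\inf_{h\in H}(\epsilon_S(h)+\epsilon_T(h))$.

The discrepancy [3] is $\mathrm{disc}(\mu_S,\mu_T)=\sup_{h,h'\in H}|\epsilon_T(h,h')-\epsilon_S(h,h')|$. It equals
$$D(\sigma)=\sup_{|w|\le1,\ b\in\mathbb R}\Big|\int|\langle w,x\rangle-b|\,d\sigma(x)\Big|.$$
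Since $\sigma$ has mass zero, offsets $|b|\le\max_{x\in X}|x|$ suffice. The test functions are 1-Lipschitz, so $D\le W$. This is the inequality of [1, Lemma 1].

**Definition 1.** $R(n)$ is the least constant such that $W(\sigma)\le R(n)D(\sigma)$ for every $d$ and every signed measure $\sigma$ of mass zero on at most $n$ points of $\mathbb R^d$.

*Remark 1.* The losses of [1] have the form $|h-h'|^q$, are convex and obey the triangle inequality, which forces $q=1$. The cost in [1] comes from an auxiliary RKHS assumed to contain these losses. We use the feature map of the hypotheses because $\mathrm{disc}(\delta_x,\delta_y)=c(x,y)$. Thus $c$ is the smallest symmetric cost for which their inequality holds, and we study that inequality in its strongest form.

*Remark 2.* On a bounded interval, a convex 1-Lipschitz function is a constant plus a mixture of functions $|t-b|$. Hence $D$ is also the supremum over all convex 1-Lipschitz losses of $h-h'$. Since $|t|=t_++(-t)_+$, the hinge function $t_+$ alone gives a value in $[D/2,D]$.

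## 3 Lower bounds on the discrepancy with Wasserstein distance

In this section, we bound $R(n)$ by treating one slab, then one scale, then all scales. As $R$ is nondecreasing, we may assume in Sections 3.1–3.3 that $n$ exceeds a large absolute constant. Put
$$\tau=\sqrt{120\log n},\qquad \psi(t)=\exp\big(it-t^2/(2\tau^2)\big).$$
Then $e^{-\tau^2/4}=n^{-30}$, $\|\psi''\|_\infty\le C$ and $\|\psi''\|_1\le C\tau$. The identity $\psi(t)=\frac12\int\psi''(s)|t-s|\,ds$ gives, for every affine function $\ell$,
$$\Big|\int\psi(\ell(x))\,d\sigma(x)\Big|\le C\tau\,|\nabla\ell|\,D(\sigma). \tag{2}$$
For a standard normal variable $N$, a Gaussian integral gives
$$|\mathbb E\,\psi(t+sN)|=\frac{\tau}{\sqrt{\tau^2+s^2}}\exp\Big(-\frac{t^2+s^2\tau^2}{2(\tau^2+s^2)}\Big).$$
In particular,
$$|\mathbb E\,\psi(t+sN)|\le n^{-30}\quad\text{if } s\ge\tau\ \text{ or }\ |t|\ge\tau^2. \tag{3}$$

### 3.1 A bound for a single slab

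We would like to apply (2) with a standard Gaussian gradient, but its length is about $\sqrt d$. The first lemma removes this factor.

For a nonempty finite set $S$, let $\Pi_S$ be the orthogonal projection onto $\mathrm{span}(S-S)$. Call $g\in\mathbb R^d$ *spread* for a finite set $P$ if $|\Pi_Sg|^2\le\tau^2\,\#S$ for all nonempty $S\subseteq P$. Define $\theta(t)=2\tau^2$ for $|t|\le2\tau^2$ and $\theta(t)=8\tau^4/t^2$ otherwise. Then $\theta\le2\tau^2$ and $\int\theta\le16\tau^4$.

**Lemma 1.** *Let $g$ be spread for $P$, let $\ell(x)=\langle g,x\rangle-b$, and assume that $S_0=\{x\in P:|\ell(x)|\le2\tau^2\}$ is nonempty. There is a random affine function $\tilde\ell$ that equals $\ell$ on $S_0$ and satisfies*
$$|\mathbb E\,\psi(\tilde\ell(x))|\le n^{-30}\ \text{ for } x\in P\setminus S_0,\qquad \mathbb E|\nabla\tilde\ell|^2\le\sum_{x\in P}\theta(\ell(x)).$$

*Proof.* Among the sets $S_0\subseteq S\subseteq P$, choose one maximizing $|\Pi_Sg|^2-2\tau^2\#S$. Comparing with $S_0$, and then using that $g$ is spread, we get
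$$-2\tau^2\#S_0\le|\Pi_Sg|^2-2\tau^2\#S\le-|\Pi_Sg|^2 .$$
Thus $|\Pi_Sg|^2\le2\tau^2\#S_0$. Fix $x_0\in S_0$ and put
$$\ell_0(x)=\ell(x_0)+\langle\Pi_Sg,x-x_0\rangle,\qquad v_x=(I-\Pi_S)(x-x_0),$$
so that $\ell(x)-\ell_0(x)=\langle g,v_x\rangle$. If $x\in P$ and $v_x\ne0$, adding $x$ to $S$ increases $|\Pi_Sg|^2$ by $\langle g,v_x\rangle^2/|v_x|^2$. Maximality therefore gives
$$\langle g,v_x\rangle^2\le2\tau^2|v_x|^2\qquad(x\in P).$$

Let $B=\{x\in P\setminus S_0:|\ell_0(x)|<\tau^2\}$. For $x\in B$ we have $|\langle g,v_x\rangle|\ge|\ell(x)|/2$, and hence $|v_x|^2\ge\ell(x)^2/(8\tau^2)>0$. With independent standard normal variables $N_y$, define
$$\zeta=\tau\sum_{y\in B}N_y\frac{v_y}{|v_y|^2},\qquad\tilde\ell(x)=\ell_0(x)+\langle\zeta,x-x_0\rangle .$$
The vector $\zeta$ is orthogonal to $S-x_0$, so $\tilde\ell=\ell_0=\ell$ on $S$.

Each $\tilde\ell(x)$ is Gaussian with mean $\ell_0(x)$. For $x\in B$, the term $y=x$ alone contributes variance $\tau^2$. For $x\in P\setminus(S_0\cup B)$, the mean has modulus at least $\tau^2$. In both cases (3) applies. Finally,
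$$\mathbb E|\nabla\tilde\ell|^2=|\Pi_Sg|^2+\tau^2\sum_{y\in B}|v_y|^{-2}\le2\tau^2\#S_0+\sum_{y\in B}\frac{8\tau^4}{\ell(y)^2}.\qquad\square$$

### 3.2 A bound for a single scale

We next control the $L^1$ norm of a smoothed measure. For a finitely supported signed measure $\rho$, let
$$Q_\xi(\rho)=\sum_{x,y}\rho_x\rho_y\,e^{-\xi^2|x-y|^2/2}\ge0.$$

**Lemma 2.** *If $\rho$ has at most $m$ atoms, then $\|\rho*\gamma_1\|_1^2\le m\,Q_\xi(\rho)$ for all $\xi\ge1$.*

*Proof.* Put $r=1/(\sqrt2\xi)<1$ and $u_x=\sqrt{\gamma_r(\cdot-x)}\in L^2(\mathbb R^d)$. The operator $T=\sum_x\rho_x\,u_x\otimes u_x$ has rank at most $m$. Since $\langle u_x,u_y\rangle^2=e^{-|x-y|^2/(4r^2)}$, its squared Hilbert–Schmidt norm is $Q_\xi(\rho)$. Let $J$ be multiplication by the sign of $\rho*\gamma_r$. Further smoothing cannot increase the $L^1$ norm, so
$$\|\rho*\gamma_1\|_1\le\|\rho*\gamma_r\|_1=\operatorname{tr}(JT)\le\operatorname{tr}|T|\le\sqrt m\,\|T\|_{\mathrm{HS}}.\qquad\square$$

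We now combine the two lemmas. The leading term below does not count the distant points $Z$, which will allow us to sum over scales.

**Lemma 3.** *Let $\rho$ be a signed measure on $P=Y\cup Z$, where $\#P\le2n$, $\#Y=m\ge1$, and $|y-z|\ge n^{32}$ for all $y\in Y$, $z\in Z$. Assume that $a,\eta\ge0$ and that*
$$\Big|\int\psi(\ell)\,d\rho\Big|\le a|\nabla\ell|+\eta|\nabla\ell|^2$$
*for all affine $\ell$. Then the restriction $\rho_Y$ of $\rho$ to $Y$ satisfies*
$$\|\rho_Y*\gamma_1\|_1\le Cm\tau^{3/2}(a+\tau\sqrt n\,\eta)+Cn^{-14}\|\rho\|.$$

*Proof.* Let $g$ be a standard Gaussian vector and put $A(b)=\int\psi(\langle g,x\rangle-b)\,d\rho_Y(x)$. Plancherel's identity and Lemma 2 give
$$\mathbb E\|A\|_2^2=\tau^2\int e^{-\tau^2(\xi-1)^2}Q_\xi(\rho_Y)\,d\xi\ \ge\ \frac{\sqrt\pi\,\tau}{2m}\,\|\rho_Y*\gamma_1\|_1^2. \tag{4}$$

Let $\mathcal E$ be the event that $g$ is spread for $P$ and that $|\langle g,y-z\rangle|\ge2n$ for all $y\in Y$, $z\in Z$. A chi-square variable with at most $j$ degrees of freedom exceeds $\tau^2j$ with probability at most $(\sqrt2e^{-\tau^2/4})^j$. Hence
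$$\mathbb P(\mathcal E^c)\le\sum_{j\ge1}(2\sqrt2\,n^{-29})^j+n^2\cdot2n^{-31}\le Cn^{-29}.$$
On $\mathcal E^c$ we use $\|A\|_2^2\le\|\psi\|_2^2\|\rho\|^2\le C\tau\|\rho\|^2$.

Now fix $g\in\mathcal E$. Let $I$ be the set of $b$ within $2\tau^2$ of some $\langle g,y\rangle$ with $y\in Y$. Its measure is at most $4\tau^2m$. Put
$$\omega(b)=\sum_{x\in P}\theta(\langle g,x\rangle-b)\le4n\tau^2.$$
For $b\in I$ and $z\in Z$ we have $|\langle g,z\rangle-b|\ge n>2\tau^2$. So the set $S_0$ of Lemma 1 lies in $Y$, and $Z$ contributes at most $16\tau^4/n\le1$ to $\omega(b)$. It follows that $\int_I\omega\le20m\tau^4$.

For $b\in I$, Lemma 1 provides $\tilde\ell$ such that $A(b)$ differs from $\mathbb E\int\psi(\tilde\ell)\,d\rho$ by at most $2n^{-30}\|\rho\|$. The assumption and Jensen's inequality then give
$$|A(b)|\le a\sqrt{\omega(b)}+\eta\,\omega(b)+2n^{-30}\|\rho\|\le(a+2\tau\sqrt n\,\eta)\sqrt{\omega(b)}+2n^{-30}\|\rho\|.$$
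Outside $I$, Minkowski's inequality gives
$$\int_{I^c}|A|^2\le\|\rho\|^2\int_{|t|>2\tau^2}|\psi|^2\le C\tau e^{-2\tau^2}\|\rho\|^2.$$
Altogether,
$$\mathbb E\|A\|_2^2\le Cm\tau^4(a+\tau\sqrt n\,\eta)^2+C\tau n^{-29}\|\rho\|^2 .$$
The claim follows from (4) and $m\le2n$. $\square$

### 3.3 A bound relating the two divergences

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $C$ such that $R(n)\le Cn(\log n)^{11/4}$ for all $n\ge2$. That is, for every kernel and all distributions $\mu_S,\mu_T$ supported on at most $n$ points in total,*
$$\mathrm{disc}(\mu_S,\mu_T)\le W_1(\mu_S,\mu_T)\le Cn(\log n)^{11/4}\,\mathrm{disc}(\mu_S,\mu_T).$$

*Proof.* Let $\sigma$ have mass zero on $X$, where $2\le\#X\le n$. Write $W=W(\sigma)$ and $D=D(\sigma)$, and choose a 1-Lipschitz $f$ on $X$ with $\int f\,d\sigma=W$. Let $G,G'$ be independent standard Gaussian vectors.

*Step 1: decomposition into scales.* Let $\pi:\mathbb R^d\to X$ be a Borel nearest-point map, and put $f_r=(f\circ\pi)*\gamma_r$. As $r\to0$, $f_r\to f$ on $X$. As $r\to\infty$, $\int f_r\,d\sigma\to0$, because $\|\sigma*\gamma_r\|_1\to0$. Moreover $f_r-f_{2r}=\Phi_r*\gamma_r$, where
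$$\Phi_r(z)=f(\pi(z))-\mathbb Ef(\pi(z+\sqrt3rG')).$$
Telescoping gives
$$W=\sum_{r\in2^{\mathbb Z}}\int\Phi_r*\gamma_r\,d\sigma. \tag{5}$$

Fix $x\in X$ and let $U_r=|\pi(x+rG)-x|$. The point $y=\pi(x+rG)$ satisfies $|y-x|^2\le2r\langle G,y-x\rangle$. A union bound over $y$ gives $\mathbb P(U_r>2rt)\le ne^{-t^2/2}$ for $t\ge0$, and therefore
$$\mathbb EU_r^4\le Cr^4\tau^4,\qquad\mathbb E(U_r-2r\tau)_+^2\le8r^2n^{-59}. \tag{6}$$
The variable $U'=|\pi(x+rG+\sqrt3rG')-x|$ has the law of $U_{2r}$, and
$$|\Phi_r(x+rG)|\le\mathbb E[U_r+U'\mid G]. \tag{7}$$
Let $\bar\Phi_r$ be $\Phi_r$ clipped to $[-6r\tau,6r\tau]$. By (6), (7) and Jensen's inequality,
$$\mathbb E\big[(\Phi_r-\bar\Phi_r)^2(x+rG)\big]\le Cr^2n^{-59}. \tag{8}$$

*Step 2: negligible terms.* Let $B\subseteq X$ be at distance at least $r$ from $X\setminus B$. Let $V$ be a bounded Borel function with $\mathbb EV(x+rG)^2\le\beta^2r^2$ for all $x\in B$. We claim that
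$$\Big|\int_BV*\gamma_r\,d\sigma\Big|\le2\beta W. \tag{9}$$
It suffices to show that $\mathbf 1_B\cdot(V*\gamma_r)$ is $2\beta$-Lipschitz on $X$. Its modulus is at most $\beta r$, which handles pairs at distance at least $r$. If $x,y\in B$ and $t=|x-y|/r<1$, the chi-square divergence between the Gaussians centered at $y$ and $x$ is $e^{t^2}-1$. By Cauchy–Schwarz, the two values differ by at most $\beta r\sqrt{e^{t^2}-1}\le2\beta|x-y|$.

*Step 3: counting clusters.* A *$t$-component* is a connected component of the graph joining points of $X$ at distance at most $t$. Let $K(t)$ be their number. The *clusters at scale $r$* are the $n^{-8}r$-components. A cluster is *isolated* if it is also an $n^{33}r$-component, and *active* otherwise. Let $m_r$ be the number of active clusters and $X_r$ their union.

An $n^{33}r$-component containing an active cluster contains at least two clusters, so $m_r\le2(K(n^{-8}r)-K(n^{33}r))$. The function $K$ decreases by less than $n$ in total. Each of its jumps is counted for at most $1+41\log_2n\le\tau^2$ dyadic values of $r$. Hence
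$$\sum_rm_r\le2n\tau^2. \tag{10}$$

Let $B$ be an isolated cluster at scale $r$. It has diameter $\delta\le n^{-7}r$, and its distance to $X\setminus B$ is $\Gamma>n^{33}r$, with $\Gamma=\infty$ if $B=X$. For $x\in B$, each of $U_r$ and $U'$ is either at most $\delta$ or at least $\Gamma$. Thus (6) and (7) give
$$\mathbb E\Phi_r(x+rG)^2\le C(\delta^2+r^4\tau^4/\Gamma^2).$$
By (9), $B$ contributes at most $C(\delta/r+\tau^2r/\Gamma)W$ to the term of (5) at scale $r$. For a fixed set $B$, these bounds sum geometrically to at most $Cn^{-7}W$ over the scales at which it is an isolated cluster. Any two clusters, at any scales, are nested or disjoint, so at most $2n$ different sets occur. Isolated clusters therefore contribute at most $Cn^{-6}W$ to (5).

*Step 4: active clusters.* We show that
$$\Big|\int_{X_r}\Phi_r*\gamma_r\,d\sigma\Big|\le Cm_r\big(\tau^{7/2}D+n^{-3}W\big). \tag{11}$$
Both sides are homogeneous under dilations, so we take $r=1$. We may assume $m_1>0$. Put $\varepsilon=n^{-8}$, and choose a point $x_B$ in every cluster $B$, active or not.

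The function $\varepsilon\mathbf 1_B$ is 1-Lipschitz on $X$, so $|\sigma(B)|\le W/\varepsilon$. If $F$ is $\kappa$-Lipschitz on $B$ and $F(x_B)=0$, then $|F|\le\kappa n\varepsilon$ on $B$. Hence $F\mathbf 1_B$ is $n\kappa$-Lipschitz on $X$, and
$$\Big|\int_BF\,d\sigma\Big|\le n\kappa W. \tag{12}$$
In particular, $v_B=\int_B(x-x_B)\,d\sigma$ satisfies $|v_B|\le nW$. We replace the restriction of $\sigma$ to $B$ by two atoms with the same mass and first moment:
$$\rho_B=\sigma(B)\delta_{x_B}+\frac{|v_B|}{\varepsilon}\big(\delta_{x_B+\varepsilon v_B/|v_B|}-\delta_{x_B}\big).$$
The last term is omitted if $v_B=0$. The measure $\rho=\sum_B\rho_B$ satisfies $\|\rho\|\le3n^{10}W$.

Let $F$ be a smooth function on $\mathbb R^d$ whose second derivatives in all unit directions are bounded by $\kappa$. Its first-order Taylor remainder at $x_B$ is $\kappa n\varepsilon$-Lipschitz on $B$, and is at most $\kappa\varepsilon^2/2$ in modulus at the new atom. By (12),
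$$\Big|\int_BF\,d\sigma-\int F\,d\rho_B\Big|\le2n^{-6}\kappa W. \tag{13}$$
This also holds for complex $F$, by multiplying by a phase and taking real parts.

Summing (13) over all clusters with $F=\psi\circ\ell$, and using (2), shows that $\rho$ satisfies the assumption of Lemma 3 with $a=C\tau D$ and $\eta=Cn^{-5}W$. Let $Y$ consist of the at most $2m_1$ points used for active clusters, and $Z$ of those used for isolated clusters. Their distance is at least $n^{33}-2\varepsilon$. Lemma 3 gives
$$\|\rho_Y*\gamma_1\|_1\le Cm_1\tau^{5/2}(D+n^{-9/2}W)+Cn^{-4}W.$$

By (8) and (9), replacing $\Phi_1$ by $\bar\Phi_1$ in (11) costs at most $Cn^{-29}W$. The function $F=\bar\Phi_1*\gamma_1$ has $\kappa\le C\tau$, so (13) lets us replace $\sigma$ on $X_1$ by $\rho_Y$ at cost $C\tau n^{-5}W$. Finally, $|\int F\,d\rho_Y|\le6\tau\|\rho_Y*\gamma_1\|_1$. This proves (11).

*Step 5: summation.* Combining (5), Step 3 and (11),
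$$W\le Cn\tau^{11/2}D+C(\tau^2n^{-2}+n^{-6})W.$$
For large $n$ the last term is at most $W/2$, and the theorem follows. $\square$

*Remark 3.* Both supports must be counted. For $\delta_0$ against the uniform measure on $\{\pm e_1,\dots,\pm e_d\}$, we have $W=1$ and $D\le d^{-1/2}$. The kink of the loss is also needed. For $\sigma=\delta_{-t}+\delta_t-2\delta_0$ we have $W=2t$, while for $q>1$ the loss $|h-h'|^q$ with bounded offsets gives a discrepancy $O(t^{\min(q,2)})$.

### 3.4 A matching example and consequences

The linear growth in Theorem 1 cannot be avoided.

**Theorem 2.** *For even $n$, $R(n)\ge n-1$. Moreover, fix a kernel for which some curve $(x_t)$ in $\Omega$ satisfies $\phi(x_t)=\phi(x_0)+tv+o(t)$ with $v\ne0$, such as a Gaussian kernel on a domain with nonempty interior. Then there are pairs of empirical measures on $n$ points in total for which $W_1/\mathrm{disc}$ is arbitrarily close to $n-1$.*

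*Proof.* On the real line, take
$$\sigma=\delta_1-2\delta_2+2\delta_3-\dots+2\delta_{n-1}-\delta_n.$$
Its distribution function $F$ alternates between $1$ and $-1$ on $n-1$ unit intervals, so $W(\sigma)=\int|F|=n-1$. The function $u(b)=\int|x-b|\,d\sigma$ satisfies $u'=2F$ and equals $-1$ for $b\le1$. It thus oscillates between $-1$ and $1$, and $D(\sigma)=1$. The measure $\sigma/(n-1)$ is the difference of the empirical measures of two samples of size $n-1$.

For the given kernel, put the same masses at $x_t,x_{2t},\dots,x_{nt}$. After a translation and a dilation, which preserve $W/D$, their images converge to the configuration above as $t\to0$. Moving each atom by at most $\delta$ changes $W$ and $D$ by at most $\delta\|\sigma\|$, so the ratio tends to $n-1$. $\square$

Together, the two theorems say how far the divergence term of [1] can be improved.

**Corollary 1.** *Let $\Delta$ be a symmetric function of two distributions such that (1) holds for all domains and all $h\in H$. For all $\hat\mu_S,\hat\mu_T$ supported on at most $n$ points in total,*
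$$\Delta(\hat\mu_S,\hat\mu_T)\ge\frac{W_1(\hat\mu_S,\hat\mu_T)}{Cn(\log n)^{11/4}}.$$
*The choice $\Delta=\mathrm{disc}$ is valid, and attains this bound up to the logarithmic factor on the examples of Theorem 2.*

*Proof.* Take the marginals $\hat\mu_S,\hat\mu_T$ and $f_S=f_T=h'\in H$, so that $\lambda=0$. Applying (1) in both directions gives $\Delta\ge\mathrm{disc}$, and Theorem 1 applies. The validity of $\mathrm{disc}$ in (1) follows from the triangle inequality, as in [3]. $\square$

The weights are arbitrary, so the corollary also covers multi-source DA, with $\hat\mu_S=\sum_j\alpha_j\hat\mu_j$ and $n$ the total sample size. The dual form of Theorem 1 concerns neural networks.

**Corollary 2.** *Every 1-Lipschitz function $f$ on a set $X$ of $n\ge2$ points of a Hilbert space can be written on $X$ as*
$$f(x)=a_0+\sum_{j=1}^na_j|\langle w_j,x\rangle-b_j|,$$
*with $|w_j|\le1$, $|b_j|\le\max_X|x|$ and $\sum_{j\ge1}|a_j|\le R(n)\le Cn(\log n)^{11/4}$. This is a two-layer network with $2n$ ReLU units. For even $n$, some data require $\sum_{j\ge1}|a_j|\ge n-1$ at any width.*

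*Proof.* Work in the $(n-1)$-dimensional space of functions on $X$ modulo constants. The convex hull $\mathcal K$ of the admissible functions $\pm|\langle w,\cdot\rangle-b|$ is compact and has support function $D$. The set of 1-Lipschitz functions has support function $W$. It is therefore contained in $t\mathcal K$ exactly when $W\le tD$ on $X$. Carathéodory's theorem bounds the number of terms. $\square$

*Remark 4.* The offset in $H$ can often be dropped. Suppose that $k(x,x)=1$ and that $\langle u,\phi\rangle\ge c_0>0$ on $\Omega$ for a unit vector $u$, as for a Gaussian kernel on a bounded domain. Let $f$ be 1-Lipschitz and vanish at one atom. Then $f/\langle u,\phi\rangle$ is $3c_0^{-2}$-Lipschitz in $z=\phi/\langle u,\phi\rangle$, because $\phi$ is the projection of $z$ onto the unit ball. Applying Corollary 2 in the variable $z$ and multiplying back gives
$$f=a_0|\langle u,\phi\rangle|+\sum_ja_j|\langle w_j-b_ju,\phi\rangle|,$$
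with $|b_j|\le1/c_0$ and $|a_0|\le(2/c_0)\sum_{j\ge1}|a_j|$. So Theorem 1 holds for the RKHS ball itself, with an additional factor $12c_0^{-3}$.

## 4 Non-convex losses

We now ask how the ratio changes if the divergence must work for all 1-Lipschitz losses. The discrepancy then becomes the max-sliced Wasserstein distance
$$M(\sigma)=\sup_{|w|\le1,\ \mathrm{Lip}(l)\le1}\Big|\int l(\langle w,x\rangle)\,d\sigma(x)\Big|,$$
and $D\le M\le W$. The example of Theorem 2 has $M=W$. Balanced signs on $n$ orthonormal vectors give $W/M\ge\sqrt n/2$, and one might expect this order to be the worst case. It is not.

**Theorem 3.** *There are signed measures of mass zero on at most $n$ points of a Euclidean space with $W/M\ge n^{17/32-o(1)}$.*

The construction uses many signed measures that share their atoms and are each nearly invisible in every direction. Additional coordinates ensure that, at any given frequency, their Fourier transforms are averaged rather than added.

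*Proof.* Let $m\ge4$ be even, $L=2^m$ and $s=2^{m^2/4}$, so that $L^m=s^4$. Let $\mathbb F$ be the field with $s$ elements and $\chi:\mathbb F\to\{\pm1\}$ a nontrivial additive character.

*The shared atoms.* In $\mathbb R^{\mathbb F\times\mathbb F}$, let $X$ consist of the vectors $e_p+e_q$, where $p,q\in\mathbb F^2$ have different first coordinates. Let $Y$ consist of the vectors
$$y_{P,c}=\sum_{u\in\mathbb F}\chi(cu)\,e_{(u,P(u))},\qquad c\in\mathbb F,\quad P\in\mathbb F[u],\ \deg P\le2.$$
These sets are disjoint, $s^4/4\le\#X\le s^4$, and $\#Y\le s^4$.

Fix $x=e_p+e_q$, where $p,q$ have first coordinates $u_1,u_2$. Choose $P$ uniformly among the $s$ polynomials whose graph contains $p$ and $q$. Independently, choose $c$ uniformly in the subgroup $\{c:\chi(cu_1)=\chi(cu_2)=1\}$, which has index at most 4. Let $\nu_x$ be the law of $y_{P,c}$. The graphs of these polynomials meet only at $p$ and $q$, so orthogonality of characters gives
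$$\int\langle w,y-x\rangle^2\,d\nu_x(y)\le\frac4s\sum_P\sum_{u\ne u_1,u_2}w_{(u,P(u))}^2\le\frac4s|w|^2. \tag{14}$$

*The additional coordinates.* For $k\in\{0,\dots,L-1\}^m$, define the complex measure
$$\alpha_k=\sum_{a\in\mathbb Z^m}e^{-2\pi i\langle k,a\rangle/L}\prod_{j=1}^m\frac1L\Big(1-\frac{|a_j|}L\Big)_+\,\delta_a .$$
It has total variation 1. Its Fourier transform is a product of shifted Fejér kernels, and so is nonnegative. Since $\sum_k\alpha_k=\delta_0$,
$$\sum_k|\hat\alpha_k(\omega)|=1\qquad(\omega\in\mathbb R^m). \tag{15}$$

Choose an injection $x\mapsto k(x)$ and put
$$\sigma=\sum_{x\in X}\alpha_{k(x)}\otimes(\delta_x-\nu_x).$$
This measure has mass zero and total variation at least $\#X$. It is supported on at most $n_m=2^{m+1}s^8$ integer points. Every real measure $\sigma'$ of mass zero on integer points has $W(\sigma')\ge\|\sigma'\|/2$. Hence the real or the imaginary part of $\sigma$ has $W\ge s^4/16$. The value of $M$ for either part is at most $M(\sigma)$, which we now bound.

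*The projections.* Let $\rho$ be a complex measure of mass zero on an interval of length $\Lambda$, with $|\hat\rho(\xi)|\le\min(A,B|\xi|)$. Cauchy–Schwarz and Plancherel's identity, applied to its distribution function, give for 1-Lipschitz $l$
$$\Big|\int l\,d\rho\Big|\le\Big(\frac\Lambda{2\pi}\int\frac{|\hat\rho(\xi)|^2}{\xi^2}\,d\xi\Big)^{1/2}\le\sqrt{\Lambda AB}. \tag{16}$$

Fix $w=(w',w'')$ with $|w|\le1$. Let $E_{x,0}$ be the set of $y$ with $|\langle w'',y-x\rangle|\le1$. For $j\ge1$, let $E_{x,j}$ be the set where this modulus lies in $(2^{j-1},2^j]$. The image of $\sigma$ under $\langle w,\cdot\rangle$ is $\sum_j\rho_j$, where $\rho_j$ is the image of
$$\sum_x\alpha_{k(x)}\otimes\int_{E_{x,j}}(\delta_x-\delta_y)\,d\nu_x(y).$$
The measure $\rho_j$ has mass zero and lives on an interval of length at most $C2^jL\sqrt m$. By (15),
$$|\hat\rho_j(\xi)|\le\max_x\int_{E_{x,j}}\min\big(2,\,|\xi\langle w'',y-x\rangle|\big)\,d\nu_x(y).$$
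By (14), we may take $A=2$ and $B=2/\sqrt s$ for $j=0$. For $j\ge1$ we have $\nu_x(E_{x,j})\le p_j:=16/(4^js)$, and we take $A=2p_j$ and $B=2^jp_j$. Summing (16) over $j$ gives
$$M(\sigma)\le C(L\sqrt m)^{1/2}s^{-1/4}.$$

Since $L\sqrt m=s^{o(1)}$ and $n_m=s^{8+o(1)}$, the ratio is at least $s^{17/4-o(1)}=n_m^{17/32-o(1)}$. As $n_{m+2}=n_m^{1+o(1)}$, this covers all large $n$. $\square$

The atoms in this example are at mutual distance at least 1. Labeling them by the signs of their masses gives data on which every interpolating two-layer network has total weight at least $n^{17/32-o(1)}$, even if each neuron may choose its own 1-Lipschitz activation.

## 5 Comparison to other existing results

The inequality between $W_1$ and the maximum mean discrepancy that underlies [1] goes back to Sriperumbudur et al. [5]. Vayer and Gribonval [6] study its converse on restricted families of distributions. For the max-sliced distance on the unit ball of $\mathbb R^d$, Bobkov and Götze [7] proved a Hölder converse with exponent $2/(d+2)$, and Niles-Weed and Shkrob [8] showed that this exponent is optimal for $d\ge2$. See also Zighem [9]. Such exponents give little information when $d$ is comparable to $n$.

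The closest results bound the ratio in terms of the number of atoms. Carrière, Cuturi and Oudot [10] obtained distortion $O(n^2)$ for the sliced distance in the plane. Dym et al. [11] obtained distortion of order $n^2$, up to logarithms, in every dimension, with a lower bound of order $\sqrt n$. Their results concern $W_2$ and averages over directions.

These arguments compare $W$ with the transport distance of a projection, and passing from a projection to a single loss costs another factor $n$. For instance, the plank theorem [12] gives a unit vector along which no distance in $X$ shrinks by more than $\binom n2$. On a line $W\le(n-1)D$, so $R(n)=O(n^3)$. We know of no better published dimension-free bound. Theorems 1 and 2 give $R(n)=n^{1+o(1)}$.

For neural networks, Bubeck, Eldan, Lee and Mikulincer [13] achieve approximate memorization with total weight $\tilde O(\sqrt n)$, for nearly orthogonal inputs with $n\le\mathrm{poly}(d)$. Corollary 2 gives exact interpolation with no assumption on the inputs. On the line, the least weight is governed by the variation of the slope [14], and the example of Theorem 2 is the dual form of that fact.

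Several ingredients of our proofs are borrowed. Bounding $W_1$ by a sum over scales is classical [15], and a version with convolutions appears in [9]. Averaging a Lipschitz function over random nearby data points is familiar from extension theory [16]. Lemma 2 uses the standard fact that a measurement cannot increase the trace distance [17]. In Section 4, the graphs of polynomials follow DeVore's sensing matrices [18], and (15) imitates the address function of Boolean analysis [19]. To our knowledge, Lemma 1 and Theorems 1 and 3 are new.

## 6 Conclusion

We studied how much the Wasserstein term in DA bounds can overestimate the change in error between two domains. On $n$ points, the worst factor is $n$ up to logarithms, uniformly over kernels and data. The Wasserstein distance and the discrepancy are therefore directly comparable, and the smallest distance between points plays no role.

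Two questions remain open. We have not determined whether the logarithmic factor in Theorem 1 is needed, and we know of no configuration with a ratio larger than $n-1$. For arbitrary Lipschitz losses, our results place the optimal exponent in $[17/32,1]$ but do not identify it.
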